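# Central limit theorems at cross-validated bandwidths for directional and linear data: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit and independence tests based on the integrated squared error of a kernel density estimator are justified for deterministic bandwidths, but are run with bandwidths cross-validated on the same sample. The smoothness that this practice requires is determined for von Mises and normal kernels on a product of two spheres or lines. Under least squares cross-validation, the normal limit and the parametric bootstrap remain valid for every bounded non-uniform density with square integrable second derivatives. They fail immediately below this level. Given a smooth, non-uniform, compactly supported first marginal, and a topologically generic one-dimensional second marginal with $s$ derivatives for every $s<2$, a true null hypothesis is rejected with probability tending to one along a subsequence of sample sizes. The same threshold holds for likelihood cross-validation on the torus, for positive densities that depend on both angles. Two further results need no smoothness. For a bounded non-uniform density, a single least squares bandwidth is valid at almost all sample sizes. For every bounded density, a slightly randomized selector restores the normal limit along the whole sequence.

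## 1 Introduction

The Integrated Squared Error (ISE) of a kernel density estimator is a standard source of test statistics. Bickel and Rosenblatt (1973) and Fan (1994) used it for goodness-of-fit and Rosenblatt (1975) for independence, and Hall (1984) gave a general Central Limit Theorem (CLT). García-Portugués, Crujeiras and González-Manteiga (2015), hereafter GCG, developed this theory for directional-linear and directional-directional data, including a consistent parametric bootstrap.

Their theorems concern deterministic bandwidths. Their data analyses use bandwidths obtained by likelihood cross-validation from the sample being tested, and their bootstrap algorithm keeps the bandwidths fixed. This is common practice, but the noise of a cross-validation curve is correlated with the test statistic. The selector therefore favours bandwidths at which the null hypothesis looks false.

There are two lines of work on this issue. Hsiao, Li and Racine (2007) and Li, Maasoumi and Racine (2009) justify related tests in smooth problems, where the selected bandwidth is equivalent to a deterministic one. Other authors avoid or correct the reuse of data. They split the sample (see arXiv:2505.01161), condition on the selection (Kübler et al., 2020), or calibrate a maximum over bandwidths (Horowitz and Spokoiny, 2001; Li and Yuan, 2019). For estimation, Stone (1984) proved that least squares cross-validation is asymptotically optimal with no smoothness at all. It is natural to ask whether it is equally harmless for testing.

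The aim of this work is to answer that question. The answer is affirmative with two derivatives (Theorem 1). This extends the first line of work to Sobolev smoothness and to densities that do not depend on one of the components. The main result, Theorem 2, is that with any smaller number of derivatives the type I error can tend to one. This happens for a fixed density, along a subsequence of sample sizes, and such densities are generic. The standardized statistic then has order $\sqrt{\log\log n}$, the largest order attainable even by choosing the bandwidths to maximize it. Near-ties are known to distort inference after model selection (Leeb and Pötscher, 2005), but no such failure or threshold seems to be known for cross-validated kernel tests. Theorems 3 and 4 show what can be guaranteed without smoothness.

Section 2 introduces the statistics and the selectors. Section 3 contains the threshold and the single-bandwidth result, and Section 4 presents the randomized selector. The main proofs are in Appendix A and the technical lemmas in Appendix B.

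## 2 Background

Let $Y_i=(X_i,Z_i)$, $i=1,\dots,n$, be a sample from a density $f$ on $\mathbb M_1\times\mathbb M_2$. Each $\mathbb M_j$ is either the sphere $\Omega_{d_j}\subset\mathbb R^{d_j+1}$ or the line, in which case $d_j=1$. Put $d=d_1+d_2$. The Laplacian of $\mathbb M_j$ is $\Delta_j$, and $\|\cdot\|$ is the $L^2$ norm for Lebesgue measure.

On each factor, $k_h(x,x')$ is the density in $x'$ proportional to $\exp\{-|x-x'|^2/(2h^2)\}$. This is the von Mises kernel on a sphere and the normal kernel on the line. For $b=(h,g)$, let $K_b=k_h\otimes k_g$ and
$$\hat f_b(y)=\frac1n\sum_{i=1}^nK_b(y,Y_i),\qquad v=v(b)=h^{-d_1}g^{-d_2}.$$
Kernels are identified with integral operators, so $K_bf=\mathbb E\hat f_b$ and $K_b^2$ is the kernel of $K_b\circ K_b$. The quantity $V(b)=K_b^2(y,y)=V_1(h)V_2(g)$ does not depend on $y$. It is of exact order $v$ on $(0,1]^2$, and $V(b)\sim(4\pi)^{-d/2}v$ as $b\to0$.

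The goodness-of-fit and independence statistics of GCG are
$$R_n(b)=\|\hat f_b-K_bf_{\hat\theta}\|^2,\qquad T_n(b)=\|\hat f_b-\hat f_{X;h}\otimes\hat f_{Z;g}\|^2,$$
where $f_{\hat\theta}=f$ for a simple null hypothesis. For a symmetric kernel $A$, write
$$\bar A(y,y')=A(y,y')-\mathbb EA(y,Y_1)-\mathbb EA(Y_1,y')+\mathbb EA(Y_1,Y_2).$$
Under the respective null hypotheses, the standardized statistics are
$$\xi_n(b)=\frac{nR_n(b)-V(b)}{\sigma(b)}\qquad\text{and}\qquad \xi_n(b)=\frac{nT_n(b)-\mu(b)}{\sigma(b)}.$$
Here $\mu(b)=\{V_1(h)-\|k_hf_X\|^2\}\{V_2(g)-\|k_gf_Z\|^2\}$ and $\sigma(b)^2=2\mathbb E\bar A_b(Y_1,Y_2)^2$. The kernel is $A_b=K_b^2$ for $R_n$, and $A_b=\overline{k_h^2}\otimes\overline{k_g^2}$, with marginal centrings, for $T_n$. Statements about $\xi_n$ refer to both statistics.

The *bootstrap test* at a selector $\hat b$ rejects when $R_n(\hat b)$ exceeds the $(1-\alpha)$-quantile of $R_n^*(\hat b)$. Resamples are drawn from $f_{\hat\theta}$, the parameter is re-estimated, and $\hat b$ is held fixed.

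Let $\mathcal B_n=\{b\in(0,1]^2:v\le n\}$, and let $\hat f_b^{-i}$ omit the $i$-th observation. For a weight $w$, set
$$\mathrm{CV}_w(b)=\int\hat f_b^{\,2}w-\frac2n\sum_{i=1}^n\hat f_b^{-i}(Y_i)w(Y_i).$$
Three selectors are considered, with ties broken measurably.

- $\hat b_{\rm LS}$ minimizes $\mathrm{CV}_1$ over $\mathcal B_n$.
- $\hat b_{\rm S}$ minimizes $\mathrm{CV}_1$ over $\{b\in\mathcal B_n:h=g\}$.
- $\hat b_{\rm L}$ maximizes $\sum_i\log\hat f_b^{-i}(Y_i)$ over $\{b\in\mathcal B_n:v\le n^{9/10}\}$. It is studied only on the torus $\Omega_1\times\Omega_1$, the setting of the protein application in GCG.

## 3 Central limit theorem at cross-validated bandwidths

### 3.1 Main results

The following conditions are used.

**A1.** $f$ is bounded and is not a uniform density on a product of spheres.

**A2.** $\Delta_1f$ and $\Delta_2f$, in the sense of distributions, are square integrable.

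**A3.** $f=f_{\theta_0}$ belongs to a finite-dimensional family whose densities are uniformly bounded near $\theta_0$. The map $\theta\mapsto f_\theta\in L^2$ is differentiable at $\theta_0$. Whenever $\theta_n=\theta_0+O(n^{-1/2})$, the sequence $\sqrt n(\hat\theta-\theta_n)$ is tight under $f_{\theta_n}$.

Condition A3 is assumed whenever the goodness-of-fit hypothesis is composite.

**Theorem 1 (Validity with two derivatives).** *Under A1, A2 and the null hypothesis, $\xi_n(\hat b_{\rm LS})\xrightarrow{d}\mathcal N(0,1)$, and the level of the bootstrap test tends to $\alpha$. On the torus, the same holds for $\hat b_{\rm L}$ if $f$ is positive, of class $C^2$, and depends on both angles.*

For the converse, let $\mathbb M_2$ be the line or the circle. Let $\mathcal P$ be the set of densities on $\mathbb M_2$ that belong to the Hölder space $C^s$ and the Sobolev space $H^s$ for every $s<2$. On the circle they are also required to be positive. With the topology given by these norms and the $L^1$ norm, $\mathcal P$ is a Baire space. A subset is *residual* if it contains a countable intersection of dense open sets. In particular, it is dense.

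**Theorem 2 (Failure below two derivatives).** *Let $f_X$ be a non-constant $C^\infty$ density on $\mathbb M_1$ with compact support. Let $\hat b$ be $\hat b_{\rm LS}$ or $\hat b_{\rm S}$, or $\hat b_{\rm L}$ on the torus with $f_X>0$.*

*i. For every $s<2$ and every compactly supported $C^\infty$ density $f_Z^0\in\mathcal P$, there are $c_0>0$ and $C^\infty$ densities $f_{Z,n}\to f_Z^0$ in $C^s\cap H^s\cap L^1$ such that, under $f_X\otimes f_{Z,n}$,*
$$\xi_n(\hat b)/\sqrt{\log\log n}\xrightarrow{p}c_0$$
*for the independence statistic and the simple goodness-of-fit statistic.*

*ii. For every $f_Z$ in a residual subset of $\mathcal P$, there are $c>0$ and a subsequence of sample sizes along which, under $f=f_X\otimes f_Z$,*
$$\mathbb P\{\xi_n(\hat b)>c\sqrt{\log\log n}\}\to1 .$$
*This holds for the independence statistic, and for the goodness-of-fit statistic of the simple hypothesis or of any family satisfying A3. Along the same subsequence, the bootstrap test rejects with probability tending to one.*

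*iii. For every bounded $f$ satisfying the null hypothesis, the supremum of $|\xi_n(b)|$ over $\mathcal B_n'=\{b\in\mathcal B_n:\log^8n\le v\le n/\log^8n\}$ is $O_{\mathbb P}(\sqrt{\log\log n})$.*

Thus the tests fail at densities arbitrarily close to an independent von Mises and normal pair, the first simulation model of GCG. The failure is due to the selection alone, since the CLT holds at these densities for every deterministic sequence in $\mathcal B_n'$. The divergence is slow, and the theorem says nothing about moderate sample sizes.

The construction adds many small oscillations of widely separated frequencies. Each one creates a local minimum of the risk. The amplitudes are tuned so that every such minimum lies several noise standard deviations above the global one. Cross-validation can then select it only after an unusually large fluctuation. With enough local minima such a fluctuation occurs somewhere, and the test is computed exactly there.

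### 3.2 A single bandwidth

With one bandwidth, the sample sizes at which this can happen are rare, whatever the density.

**Theorem 3 (Almost all sample sizes).** *Under A1 and the null hypothesis, there is a set $E_f\subset\mathbb N$ with $\#(E_f\cap[1,N])=O(N^{19/20}\log N)$ such that, as $n\to\infty$ outside $E_f$, $\xi_n(\hat b_{\rm S})\xrightarrow{d}\mathcal N(0,1)$ and the level of the bootstrap test tends to $\alpha$.*

By Theorem 2, the set $E_f$ cannot always be taken finite.

## 4 Testing with randomized cross-validation

The exceptional sample sizes depend on the unknown density. They disappear if near-ties are broken by a perturbation that is smaller than the risk but larger than the noise. Stabilizing a selection by adding noise is an idea from differential privacy (McSherry and Talwar, 2007), selective inference (Tian and Taylor, 2018) and replicable learning (Impagliazzo et al., 2022).

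**Algorithm 1 (Randomized cross-validation).** Put $\ell=\log n$.

i. Let $\mathcal G_n$ consist of the points $(\ell^{-1}e^{-i/\ell},\ell^{-1}e^{-j/\ell})$, for integers $i,j\ge0$, that lie in $\mathcal B_n$.

ii. Draw independent standard exponential variables $\zeta_b$, $b\in\mathcal G_n$, independently of the sample.

iii. Let $\hat b_{\rm R}$ minimize $n\mathrm{CV}_1(b)-\ell^{-1/4}\zeta_b\,v(b)$ over $\mathcal G_n$.

**Theorem 4 (Independence from the sample).** *There is a bandwidth pair $\tilde b$, depending only on $f$, $n$ and $(\zeta_b)$, such that for every $L$ and all large $n$,*
$$\sup_{\|f\|_\infty\le L}\mathbb P\{\hat b_{\rm R}\ne\tilde b\}\le C_L(\log n)^{-1/4}.$$
*Moreover, for every bounded $f$, with $\mathrm{MISE}(b)=\mathbb E\|\hat f_b-f\|^2$,*
$$\mathrm{MISE}(\hat b_{\rm R})\Big/\inf_{h,g\le1/\log n}\mathrm{MISE}(h,g)\xrightarrow{p}1 .$$

No null hypothesis is assumed here. Under bounded alternatives too, the tests behave as if a second sample of size $n$ had been available for running the selector.

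**Corollary 1.** *For every bounded $f$ satisfying the null hypothesis, $\xi_n(\hat b_{\rm R})\xrightarrow{d}\mathcal N(0,1)$ and the level of the bootstrap test tends to $\alpha$. The permutation test based on $T_n$, with $\hat b_{\rm R}$ held fixed, has level at most $\alpha+C_L(\log n)^{-1/4}$ over all product densities bounded by $L$.*

## Appendix A. Proofs of the main results

Throughout, $\ell=\log n$, the positive constants $c,C$ may change between lines, and "whp" means with probability tending to one. Derivatives $\partial^a$, gradients and distances in $b$ refer to the coordinates $(\log h,\log g)$. A *box* is a unit square in these coordinates. On a box, $v$ varies by a bounded factor, and $O(\ell^2)$ boxes cover $\mathcal B_n$. Put
$$L_n(\varphi)=\sum_{i}\{\varphi(Y_i)-\mathbb E\varphi(Y_1)\},\qquad Q_n(A)=\frac1n\sum_{i\ne j}\bar A(Y_i,Y_j).$$

The weight is $w=1$, except that $w=1/f$ for $\hat b_{\rm L}$. Define
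$$B(b)=\int(f-K_bf)^2w,\qquad M(b)=(n-1)B(b)+\mathbb E(K_bwK_b)(Y_1,Y_1),$$
$$N_b=wK_b+K_bw-K_bwK_b,\qquad \psi_b=(I-K_b)w(I-K_b)f .$$
For $w=1$, $M=(n-1)B+V=n\,\mathrm{MISE}+O(1)$. By Lemma 4,
$$n\mathrm{CV}_w(b)=c_n+M(b)-Q_n(N_b)+2L_n(\psi_b)+r_n(b),\tag{1}$$
where $c_n$ does not depend on $b$. Whp, for all $b\in\mathcal B_n$,
$$|Q_n(N_b)|+|r_n(b)|\le\ell^3\sqrt v,\qquad |n\mathrm{CV}_w(b)-c_n-M(b)|\le C\ell^3\sqrt{M(b)}.\tag{2}$$
By Lemma 5, in the situations of Theorems 1 and 2, $\hat b_{\rm L}$ whp minimizes $n\mathrm{CV}_w$ over $\mathcal B_n$ up to an error $n^{1/8}$. Both proofs allow this error.

On the part of the spectrum where $-\Delta=\mu$, the operator $k_h$ multiplies by a number $\lambda(h,\mu)$. On the line, $\lambda=e^{-h^2\mu/2}$. On $\Omega_q$, with $\mu=j(j+q-1)$, it is the Bessel ratio $\mathcal I_{j+(q-1)/2}(h^{-2})/\mathcal I_{(q-1)/2}(h^{-2})$. In both cases $0<\lambda\le1$, and $\lambda$ decreases strictly in $h$ when $\mu>0$ (Amos, 1974). Also
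$$1-\lambda\le Ch^2\mu,\qquad (1-\lambda)/h^2\to\mu/2\quad\text{as }h\to0.\tag{3}$$
On the sphere, (3) follows from the Funk–Hecke formula, because the derivative of the normalized Gegenbauer polynomial is largest at $1$, where it equals $\mu/q$. Consequently $B(b)\ge ch^4$ on $(0,1]^2$ if $f$ depends on $x$, and $B(b)\ge cg^4$ if it depends on $z$.

### A.1 Validity with two derivatives

*Proof of Theorem 1.* By (3), A2 and dominated convergence,
$$K_bf-f=\tfrac12(h^2\Delta_1f+g^2\Delta_2f)+o(h^2+g^2)\quad\text{in }L^2 .$$
By A1, $\min M\ge cn^{1/5}$. Hence (2) gives $M(\hat b)/\min M\xrightarrow{p}1$.

Suppose that $f$ depends on both variables, so that $M\ge c\{n(h^4+g^4)+v\}$. In the variables $(s_1,s_2)=n^{2/(d+4)}(h^2,g^2)$, the function $n^{-d/(d+4)}M$ converges locally uniformly to
$$\frac14\int(s_1\Delta_1f+s_2\Delta_2f)^2w+(4\pi)^{-d/2}s_1^{-d_1/2}s_2^{-d_2/2}\int fw .$$
This limit is strictly convex. The lower bound on $M$ confines near-minimizers to a compact subset of $(0,\infty)^2$. Therefore the distance from $\hat b$ to a deterministic sequence $b_n$ tends to zero in probability.

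Suppose instead that $f$ does not depend on $x$, say. Then $w=1$ and $M\ge c(ng^4+v)$. With $s_2=n^{2/(d_2+4)}g^2$, the rescaled limit is $\frac14\|\Delta_2f\|^2s_2^2+cV_1(h)s_2^{-d_2/2}$. The function $V_1$ is proportional to the sum of the squared eigenvalues of $k_h$, so it decreases strictly. The limit again has a unique minimizer, with $h=1$.

In both cases $v(b_n)\to\infty$ and $v(b_n)=o(n)$. Lemma 3 concludes the proof. ∎

### A.2 Failure below two derivatives

*Proof of Theorem 2.* Part iii is contained in Lemma 3. Steps 1–5 prove part i for two bandwidths, with $q=d_1$. The perturbations will have a fixed compact support, so it suffices to obtain convergence in $C^s$ for an arbitrary $s\in(3/2,2)$.

**Step 1: construction.** Let $f^0=f_X\otimes f_Z^0$, and let $w^0$ and $M^0$ be the corresponding $w$ and $M$. Fix a nonzero smooth $\chi$ supported in an interval on which $0<f_Z^0<2\|f_Z^0\|^2$. Such an interval exists because $\|f_Z^0\|^2$ is the mean of $f_Z^0(Z)$ under $f_Z^0$. Put
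$$a_1=\tfrac14\int(\Delta_1f^0)^2w^0,\qquad a_2=(4\pi)^{-d/2}\int f^0w^0,\qquad a_3=\tfrac12\int(f_X\otimes\chi)^2w^0.$$
With $G(x)=1-(1-e^{-x^2/2})^2$ and $t=(t_1,t_2)\in(0,\infty)^2$, define
$$\Psi(t,u)=a_1t_1^4+a_2t_1^{-q}t_2^{-1}-a_3uG(t_2).$$

The first two terms have a unique nondegenerate minimum in $t_1$. Its value is proportional to $t_2^{-\gamma}$, where $\gamma=4/(q+4)$. The derivative of $\log\{x^\gamma G(x)\}$ in $\log x$ is
$$\gamma-2x^2(1-e^{-x^2/2})/(2-e^{-x^2/2}),$$
which decreases from $\gamma$ to $-\infty$ with negative derivative. Hence there is $u_*>0$ such that $\Psi(\cdot,u_*)\ge0$, with a single zero $t^*$, which is nondegenerate. Outside a compact set, the last term of $\Psi(\cdot,u_*)$ is at most half the sum of the other two. Thus
$$\Psi(t,u_*)\ge c\min\{1,\ |\log t-\log t^*|^2,\ t_2^{-\gamma}\}.\tag{4}$$

Let $k=\lfloor\sqrt\ell\rfloor$, $\rho=\ell^{40/\min(\gamma,1)}$ and $P=\rho^\gamma\ge\ell^{40}$. For a small $\varepsilon>0$ and $1\le j\le k$, set
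$$\omega_j=n^{1/(d+4)+\varepsilon}\rho^j,\qquad \eta_j=(\omega_j/n)^{1/(q+4)},\qquad \nu_j=n\eta_j^4=\eta_j^{-q}\omega_j .$$
Then $\nu_{j+1}=P\nu_j$. Since $\rho^k=n^{o(1)}$, also $\nu_j=n^{d/(d+4)+\gamma\varepsilon+o(1)}$ uniformly in $j$.

The function $e_j(z)=\omega_j^{-1}\{\chi(z)\sin\omega_jz\}'$ integrates to zero. For $u\in[u_*/2,2u_*]^k$, define
$$f_{Z,n}=f_Z^0+\sum_{j=1}^k(u_j\nu_j/n)^{1/2}e_j,\qquad f=f_X\otimes f_{Z,n}.$$
The $C^s$ norm of the sum is at most $n^{-(2-s)/(d+4)+C\varepsilon}$. Fix $\varepsilon$ so small that this is $O(n^{-c})$ and $\nu_k\le n^{1-c}$, with $\nu_k\le n^{0.34}$ when $d=2$. For large $n$, $f_{Z,n}$ is a density in $\mathcal P$, and $w=w^0+O(n^{-c})$ uniformly. The estimates in Steps 2 and 3 are uniform in $u$.

**Step 2: the risk.** Let $\mathcal R=\{b\in\mathcal B_n:n(h^4+g^4)+v\le\ell\nu_k\}$. Since $n\|f-f^0\|^2\le C\nu_k$, we have $M\ge c\ell\nu_k$ outside $\mathcal R$. At $h=g=n^{-1/(d+4)}$ we have $M\le C\nu_k$. By (2), $\hat b\in\mathcal R$ whp.

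On $\mathcal R$, both bandwidths are $O(n^{-c})$. By Lemma 6, $K_b$ multiplies $f_X\otimes e_j$ and $w^0(f_X\otimes e_j)$ by $e^{-\omega_j^2g^2/2}$, up to $O(n^{-c})$ in $L^2$. Integration by parts in $z$ shows that distinct functions $f_X\otimes e_j$ have $w^0$-weighted inner products $O(1/\omega_1)$. Likewise, their weighted inner products with $f^0-K_bf^0$ are $O\{(h^2+g^2)/\omega_1\}$. By smoothness, $\|(I-K_b)w^0(I-K_b)f^0\|=O(h^4+g^4)$.

Put $\psi_*=w(f-f^0)$ and $H=a_3\sum_ju_j\nu_j$. Because $\ell\nu_k=n^{o(1)}\nu_1$, these estimates give, uniformly on $\mathcal R$,
$$M(b)-H=M^0(b)-a_3\sum_ju_j\nu_jG(\omega_jg)+O(n^{-c}\nu_1),\tag{5}$$
$$\sqrt n(\psi_b-\psi_*)=-\sum_j\sqrt{u_j\nu_j}\,G(\omega_jg)\,w^0(f_X\otimes e_j)+O_{L^2}(n^{-c}\sqrt{\nu_1}).\tag{6}$$

Divide $\mathcal R$ into the following regions:

- $\mathcal R_0$, where $\omega_1g\ge\rho^{1/2}$;
- $\mathcal R_j$ for $1\le j<k$, where $\rho^{-1/2}\le\omega_jg<\rho^{1/2}$;
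- $\mathcal R_k$, where $\omega_kg<\rho^{1/2}$.

On $\mathcal R_j$, the terms of (5) and (6) with index above $j$ are absorbed by the remainders, because $G(x)\le2e^{-x^2/2}$. Those with index below $j$ contribute $O(\nu_j/P)$ to (5) and $O(\sqrt{\nu_j/P})$ to (6). For $j\ge1$ we also have $g\le n^{-c}\eta_1$, so $M^0=a_1nh^4+a_2v+O(n^{-c}\nu_1)$. Therefore, with $t=(h/\eta_j,\omega_jg)$,
$$M(b)-H=\begin{cases}M^0(b)+O(n^{-c}\nu_1)&\text{on }\mathcal R_0,\\ \nu_j\{\Psi(t,u_j)+O(1/P)\}&\text{on }\mathcal R_j,\ j\ge1.\end{cases}\tag{7}$$

**Step 3: the noise.** Let $b_j^*=(t_1^*\eta_j,t_2^*/\omega_j)$. The ratio $v_*=v(b_j^*)/\nu_j$ does not depend on $j$ or $n$. Define
$$W_j=\frac{Q_n(N_{b_j^*})}{\sqrt{\nu_j}}+2\sqrt{u_*}\,G(t_2^*)\frac{L_n\{w^0(f_X\otimes e_j)\}}{\sqrt n},\qquad U_j=\frac{Q_n(A_{b_j^*})}{\sigma(b_j^*)} .$$

The linear and quadratic parts are uncorrelated. Laplace's method gives $K_b^m(y,y)=\kappa_mv\{1+O(h+g)\}$, where $\kappa_m=(2\pi m)^{-d/2}$. For $T_n$, the kernel $A_b$ differs from $K_b^2$ by a kernel of mean square $O(h^{-q}+g^{-1})=O(n^{-c}v)$. Hence, for both statistics and up to $O(n^{-c})$, $U_j$ has variance one and
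$$\mathrm{Cov}(W_j,U_j)=\varrho:=\frac{\sqrt{2v_*}\,(2\kappa_3-\kappa_4)\int(f^0)^2w^0}{\sqrt{\kappa_4}\,\|f^0\|}>0,$$
$$\mathrm{Var}\,W_j=\varsigma^2:=2v_*(4\kappa_2-4\kappa_3+\kappa_4)\|f^0w^0\|^2+2u_*G(t_2^*)^2\int\{w^0(f_X\otimes\chi)\}^2f^0 .$$
Covariances between different indices are $O(P^{-1/2})$. For the quadratic parts, this holds because the regular kernels of Appendix B have covariance $O(\min\{v(b),v(b')\})$. For the linear parts it follows from integration by parts.

By Lemma 2, the characteristic function of $(W_j,U_j)_{j\le k}$ at $\theta\in\mathbb R^{2k}$ is within $Cn^{-c}(1+|\theta|_1)^4$ of that of the centred Gaussian vector with the same covariance. Add independent $\mathcal N(0,k^{-2}I)$ noise to both vectors. By Fourier inversion, the resulting densities differ by at most $n^{-c}e^{Ck\log k}$. Both laws give mass $1-O(1/k)$ to $[-k,k]^{2k}$. Since $k\log k=o(\ell)$, their total variation distance tends to zero. The added noise has maximum $o_{\mathbb P}(1)$.

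Covariance matrices satisfy $\|\Gamma^{1/2}-\Gamma_0^{1/2}\|_{\rm op}\le\|\Gamma-\Gamma_0\|_{\rm op}^{1/2}$. It follows that the pairs $(W_j,U_j)$ can be coupled, with maximal error $o_{\mathbb P}(1)$, to independent Gaussian pairs $(W_j',U_j')$ with variances $\varsigma^2,1$ and covariance $\varrho$.

Define $\tau$ by $k\,\mathbb P(W_1'>\tau)=\exp\{(\log k)^{3/4}\}$. Then $\tau\sim\varsigma\sqrt{2\log k}\sim\varsigma\sqrt{\log\log n}$. Shifting $\tau$ by a constant changes the tail probability by a factor $\exp\{O(\sqrt{\log k})\}$. So whp some $W_j'$ exceeds $\tau+2$, only $k^{o(1)}$ of them exceed $\tau-2$, and none exceeds $\varsigma\sqrt{2\log k}$.

The residuals $U_j'-\varrho W_j'/\varsigma^2$ are independent of all the $W_j'$. Their maximum modulus over those $k^{o(1)}$ indices is therefore $o_{\mathbb P}(\sqrt{\log k})$. With $c_0=\varrho/\varsigma$, we obtain whp
$$\max_jW_j>\tau+1,\qquad U_j=\{c_0+o(1)\}\sqrt{\log\log n}\ \text{ whenever }W_j>\tau-1.\tag{8}$$

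**Step 4: tuning the amplitudes.** Let $m_0(u)$ be the minimum of $M$ over $\mathcal R_0$. Let $m_j(u)$ be its minimum over the box $\mathcal C_j\subset\mathcal R_j$ centred at $b_j^*$. These functions are continuous. The point $h=g=n^{-1/(d+4)}$ lies in $\mathcal R_0$, so (7) gives $m_0=H+O(n^{-c}\nu_1)$. It also gives
$$(m_j-m_0-\tau\sqrt{\nu_j})/\nu_j=\Psi_{\min}(u_j)+O(1/P),$$
where $\Psi_{\min}(u)$ is the minimum of $\Psi(\cdot,u)$ over the box centred at $t^*$.

The function $\Psi_{\min}$ vanishes at $u_*$ and has slopes at most $-c$. The left side is thus positive on the face $u_j=u_*/2$ and negative on the face $u_j=2u_*$. By the Poincaré–Miranda theorem, all $k$ left sides vanish at some $u$. Fix that $u$. Then
$$m_j=m_0+\tau\sqrt{\nu_j},\qquad u_j=u_*+O(1/P),\qquad 1\le j\le k.\tag{9}$$
Put $D=M-m_0$. On $\mathcal R_j$ we have $t_2^{-\gamma}\ge P^{-1/2}$. Hence (4) and (7) show that, for $j\ge1$,
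$$b\in\mathcal R_j,\quad D(b)\le\nu_j/P\quad\Longrightarrow\quad \mathrm{dist}(b,b_j^*)\le CP^{-1/2}.\tag{10}$$

**Step 5: the selected bandwidths.** Up to a term free of $b$, $n\mathrm{CV}_w$ equals $D-\mathcal E$, where
$$\mathcal E(b)=Q_n(N_b)-2L_n(\psi_b-\psi_*)-r_n(b).$$
Recall that $P^{-1/2}\le\ell^{-20}$. Apply Lemmas 1, 3 and 4 on the $k$ boxes $\mathcal C_j$, and use (6). Uniformly in $j$ and in $\mathrm{dist}(b,b_j^*)\le CP^{-1/2}$, this gives
$$\mathcal E(b)/\sqrt{\nu_j}=W_j+o_{\mathbb P}(1),\qquad \xi_n(b)=U_j+o_{\mathbb P}(1).\tag{11}$$

The rest of this step holds whp. By (8), some $j$ has $W_j>\tau+1$. By (9)–(11), $D-\mathcal E\le-\frac34\sqrt{\nu_j}$ at the minimizer of $M$ over $\mathcal C_j$. As $n^{1/8}=o(\sqrt{\nu_1})$,
$$D(\hat b)-\mathcal E(\hat b)\le-\tfrac12\sqrt{\nu_1}.\tag{12}$$

On $\mathcal R_0$ we have $D\ge0$. There (2), (6), (7) and Lemma 1 give $|\mathcal E|\le C\ell^3(D+n^{-c}\nu_1)^{1/2}$, and hence $D-\mathcal E\ge-o(\sqrt{\nu_1})$. So $\hat b\in\mathcal R_j$ for some $j\ge1$.

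On $\mathcal R_j$, the same bounds give $|\mathcal E|\le C\ell^3(\nu_j+\max\{D,0\})^{1/2}$. Thus (12) forces $D(\hat b)\le\nu_j/P$. By (10), $\hat b$ is within $CP^{-1/2}$ of $b_j^*$. In particular it lies in $\mathcal C_j$, so $D(\hat b)\ge\tau\sqrt{\nu_j}$ by (9). Now (11) and (12) give $W_j>\tau-1$. By (8) and (11),
$$\xi_n(\hat b)=\{c_0+o(1)\}\sqrt{\log\log n},\qquad\hat b\in\mathcal B_n'.$$

For $\hat b_{\rm S}$, restrict all sets to the diagonal and take
$$\gamma=d,\quad \nu_j=\omega_j^d,\quad t=t_2=\omega_jg,\quad b_j^*=(t^*/\omega_j,t^*/\omega_j),\quad\Psi(t,u)=a_2t^{-d}-a_3uG(t).$$
On $\mathcal R_j$ with $j\ge1$, the smooth bias $nh^4$ is now $O(n^{-c}\nu_1)$. Hence (4)–(7) remain valid, and Steps 3–5 are unchanged. This proves part i.

**Step 6: a generic fixed density.** At $t^*$ we have $a_3u_*G(t_2^*)=(1+q/4)a_2v_*$, or $a_2v_*$ in the diagonal case. The formulas of Step 3 then give
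$$c_0^2\ge\frac{c\,\{\int(f^0)^2w^0\}^2}{\|f^0\|^2\big\{\|f^0w^0\|^2+\int f^0w^0\cdot\sup_{\mathbb M_1\times\operatorname{supp}\chi}f^0w^0\big\}},$$
where $c$ depends only on $d$. For $w^0=1$, the choice of $\chi$ bounds this below in terms of $f_X$. For $w^0=1/f^0$, it is at least $c/\|f^0\|_\infty$. So $c_0\ge2c_L$ for some $c_L>0$, whenever $f_Z^0$ lies in the open set $\mathcal P_L=\{f_Z\in\mathcal P:\|f_Z\|_\infty<L\}$.

Let $\mathcal O_{L,N}$ consist of the $f_Z\in\mathcal P_L$ for which, for some $n\ge N$, the following event has probability greater than $1-1/N$: $\hat b\in\mathcal B_n'$, and both statistics of part i exceed $c_L\sqrt{\log\log n}$.

For fixed $n$, the law of the sample is continuous in $f_Z$ in total variation. For a fixed sample, $\hat b$ does not depend on $f_Z$, and $\xi_n(\hat b)$ is continuous in $f_Z$. By Fatou's lemma, $\mathcal O_{L,N}$ is open.

Compactly supported smooth densities are dense in $\mathcal P$. This follows from truncation, mollification and interpolation between the norms. By part i, $\mathcal O_{L,N}$ is therefore dense in $\mathcal P_L$. Hence $\bigcup_{L\in\mathbb N}\bigcap_N\mathcal O_{L,N}$ is residual.

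This gives part ii for the independence and simple statistics. Lemma 3(b) extends it to composite hypotheses, and Lemma 3(c) to the bootstrap test. ∎

### A.3 Results without smoothness

Here $w=1$. The spectral multiplier $p_b$ of $(I-K_b)^2$ lies in $[0,1]$ and increases in each bandwidth. Let $b\wedge b'$ be the componentwise minimum. Since $(p_b-p_{b'})^2\le p_b+p_{b'}-2p_{b\wedge b'}$,
$$\|\psi_b-\psi_{b'}\|^2\le B(b)+B(b')-2B(b\wedge b').\tag{13}$$

*Proof of Theorem 3.* Regard $B$, $V$ and $M$ as functions of $h=g$. Let $h(x)$ minimize $xB+V$ over $(0,1]$. Comparing two values of $x$ shows that $V(h(x))$ is nondecreasing. Since $B>0$ and $B(0+)=0$, we have $h(x)\to0$ and $V(h(x))=o(x)$.

By (3) and Fatou's lemma, $B(h)-B(h/2)\ge ch^4$ for small $h$. Comparing $h(x)$ with $h(x)/2$ gives $V(h(x))\ge cx\,h(x)^4$. As $d\ge2$, it follows that $V(h(x))\ge cx^{1/3}$.

Write $h_n=h(n-1)$, $D=M(\hat h)-M(h_n)\ge0$ and $V^*=\max\{V(\hat h),V(h_n)\}$. By (13), $n\|\psi_{\hat h}-\psi_{h_n}\|^2\le C(D+V^*)$. By (1), (2) and Lemma 1, whp $D\le C\ell^3(D+V^*)^{1/2}$. Hence
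$$D\le C\ell^3n^{-1/6}V^*.\tag{14}$$

Let $n\in[N,2N)$, with $N$ a power of two. Put $\epsilon=N^{-1/10}$, $\delta=N^{-1/20}$ and $h_\pm=h\{(1+\epsilon)^{\pm1}(n-1)\}$. Place $n$ in $E_f$ if $\log V(h_+)-\log V(h_-)>\delta$. The monotone function $\log V(h(x))$ varies by $O(\log N)$ over the relevant range. So these increments sum to $O(\epsilon N\log N)$ over the block. The block therefore contains $O(N^{19/20}\log N)$ exceptional values.

Let $n\notin E_f$. The optimality of $h_+$ and $h_-$ gives
$$D\ge\frac{\epsilon}{1+\epsilon}\{V(\hat h)-V(h_+)\},\qquad D\ge\epsilon\{V(h_-)-V(\hat h)\}.$$
If $V(\hat h)\ge(1+\delta)V(h_+)$ or $V(\hat h)\le(1-\delta)V(h_-)$, then $D\ge c\epsilon\delta V^*$. This contradicts (14), because $\epsilon\delta=N^{-3/20}$. Hence $V(\hat h)/V(h_n)\xrightarrow{p}1$, and so $\hat h/h_n\xrightarrow{p}1$. Lemma 3 applies. ∎

*Proof of Theorem 4.* Let $s_b=\ell^{-1/4}v(b)$, and let $\tilde b$ minimize $J(b)=M(b)-s_b\zeta_b$ over $\mathcal G_n$. Write $\hat b=\hat b_{\rm R}$, $D=J(\hat b)-J(\tilde b)\ge0$ and $v^*=\max\{v(\hat b),v(\tilde b)\}\ge\ell^2$.

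The grid has $O(\ell^4)$ points. It is covered by boxes over which $v^{-1/2}$ sums to $O(1/\ell)$. By Lemmas 1 and 4, with probability $1-O(\ell^{-1/2})$, the following bounds hold for all $b,b'\in\mathcal G_n$:
$$\zeta_b\le5\log\ell,\qquad |Q_n(N_b)|+|r_n(b)|\le\ell^{-1/2}v(b),$$
$$|L_n(\psi_b-\psi_{b'})|\le C\{\sqrt{n\log\ell}\,\|\psi_b-\psi_{b'}\|+\log\ell\}.$$

Work on this event, and let $b'=\hat b\wedge\tilde b$. Since $v\ge\ell^2$ at the componentwise maximum, $v(b')\le(v^*/\ell)^2$. Moreover,
$$n\|\psi_{\hat b}-\psi_{\tilde b}\|^2\le C\{D+v(b')\}.$$
If $b'\in\mathcal G_n$, this follows from (13) and $J(\tilde b)\le J(b')$. Otherwise $v(b')>n$, and it follows from $\|f\|^2\le L$. The optimality of $\hat b$ and (1) now give
$$D\le2\ell^{-1/2}v^*+C\sqrt{\{D+(v^*/\ell)^2\}\log\ell}+C\log\ell .$$
Thus $D\le\delta\max(s_{\hat b},s_{\tilde b})$, with $\delta=C\ell^{-1/4}$.

Put $t_b=\{M(b)-\min_{b''\ne b}J(b'')\}/s_b$. It is independent of $\zeta_b$, and almost surely $\tilde b=b$ exactly when $\zeta_b>t_b$. If $\hat b\ne\tilde b$, the bound on $D$ gives $|\zeta_b-t_b|\le\delta$ for one of these two points. For the exponential law,
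$$\mathbb P(|\zeta_b-t_b|\le\delta)\le2\sinh(\delta)\,\mathbb P(\zeta_b>t_b)=2\sinh(\delta)\,\mathbb P(\tilde b=b).$$
Summing over $b$ proves the first assertion. All constants depend on $f$ only through $L$.

For the second assertion, the perturbation is whp $o(v)=o(M)$ uniformly on the grid. So $M(\tilde b)/\min_{\mathcal G_n}M\xrightarrow{p}1$. For fixed $f$, the infimum of $M$ over $h,g\le1/\ell$ is $o(n)$, so near-minimizers have $v=o(n)$. Rounding them down to the grid does not increase $B$, and it multiplies $V$ by $1+o(1)$. Finally, $M=n\,\mathrm{MISE}+O(1)$ and $M\ge c\ell^2$. ∎

*Proof of Corollary 1.* By Theorem 4, $\hat b_{\rm R}$ may be replaced by $\tilde b$. Condition on $(\zeta_b)$. In probability, $v(\tilde b)\to\infty$ and $v(\tilde b)/n\to0$, so Lemma 3 applies. At a deterministic bandwidth, the permutation test has level at most $\alpha$. ∎

## Appendix B. Technical lemmas

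The densities below are bounded by a fixed constant, and the weights are bounded above and away from zero. Both may depend on $n$.

### B.1 Linear and quadratic statistics

Call a family of symmetric kernels $A_b$ *regular* if, for $|a|\le3$,
$$|\partial^aA_b|\le Cv,\qquad \sup_y\mathbb E|\partial^aA_b(y,Y_1)|\le C .$$
These kernels then have rows of mean square $O(v)$. By Schur's test, they have bounded operator norm on $L^2(f)$. Direct differentiation gives $|\partial^aK_b|\le CK_{2b}\le Cv$. Hence $K_b^2$ and $N_b$ are regular, and so is the kernel of $T_n$ under independence. Centring preserves regularity.

For a smooth function $F$ on a box, with real or Hilbert space values,
$$\sup|F|\le\sum_{a\in\{0,1\}^2}\int|\partial^aF|.\tag{15}$$

**Lemma 1.** *(a) For a regular family and a box, $\mathbb E\sup\{|Q_n(A_b)|+|\nabla Q_n(A_b)|\}\le C\sqrt v$. If $\ell\le v\le Cn$ on the box and $p=\log\ell$, the $L^p$ norm of $\sup|Q_n(A_b)|$ is at most $C\sqrt{pv}$.*

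*(b) If $|\varphi|\le C$, then $|L_n(\varphi)|\le C(\sqrt{nx}\|\varphi\|+x)$ with probability at least $1-2e^{-x}$. Suppose a uniformly bounded class has a supremum-norm $1/n$-net of polynomial size. Then whp $|L_n(\varphi)|\le\ell^2(\sqrt n\|\varphi\|+1)$ throughout the class.*

Part (b) applies to the $\psi_b$, which are uniformly Lipschitz in $b$ in the supremum and $L^2$ norms. It also applies to their differences with one another and with polynomially many fixed bounded functions.

*Proof.* The first bound follows from (15) and $\mathrm{Var}\,Q_n(\partial^aA_b)\le Cv$. The moment inequality of Giné, Latała and Zinn (2000), together with decoupling, states that for bounded degenerate $A$ and $p\ge2$,
$$\|Q_n(A)\|_{L^p}\le C\Big\{p^{1/2}\|A\|_{L^2(f\otimes f)}+p\|A\|_{\rm op}+\frac{p^{3/2}}{\sqrt n}\sup_y\|A(y,\cdot)\|_{L^2(f)}+\frac{p^2}n\|A\|_\infty\Big\}.$$
With (15), this gives the second bound.

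Part (b) is Bernstein's inequality, using $\mathbb E\varphi(Y_1)^2\le C\|\varphi\|^2$. For the uniform statement, take $x=C\ell$ and a union bound over the net. Passing to a net point changes $L_n(\varphi)$ and $\sqrt n\|\varphi\|_{L^2(f)}$ by $O(1)$. ∎

The next lemma is a quantitative form of the martingale argument of Hall (1984), with a linear term as in Lemma 1 of GCG.

**Lemma 2.** *Let $A=\bar A$ and $\mathbb E\varphi(Y_1)=0$. Put $a=\|\varphi\|_{L^2(f)}+\sup_y\|A(y,\cdot)\|_{L^2(f)}$ and $\Lambda=\|\varphi\|_\infty+\|A\|_\infty$. Then $U=Q_n(A)+n^{-1/2}L_n(\varphi)$ satisfies*
$$|\mathbb Ee^{\mathrm iU}-e^{-\mathrm{Var}(U)/2}|\le C\{a\|A\|_{\rm op}+a^2(1+\Lambda)n^{-1/2}+a^4n^{-1}\}.$$

*Proof.* Write $U=\sum_jD_j$, with martingale differences
$$D_j=n^{-1/2}\Big\{\varphi(Y_j)+2n^{-1/2}\sum_{i<j}A(Y_i,Y_j)\Big\}.$$
Let $s_j^2$ be their conditional variances. Expanding $e^{\mathrm iD_j}$ conditionally and telescoping bounds the error by
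$$\sum_j\{\mathbb E|D_j|^3+\mathbb E|s_j^2-\mathbb Es_j^2|+(\mathbb Es_j^2)^2\}.$$
Rosenthal's inequality, given $Y_j$, yields $\mathbb E|D_j|^3\le Ca^2\Lambda n^{-3/2}$. Also $\mathbb Es_j^2\le Ca^2/n$. With operators acting on $L^2(f)$,
$$ns_j^2=\mathbb E\varphi^2+\frac4{\sqrt n}\sum_{i<j}(A\varphi)(Y_i)+\frac4n\sum_{i,l<j}(A\circ A)(Y_i,Y_l).$$
The linear and off-diagonal sums have standard deviation $O(a\|A\|_{\rm op})$. The diagonal sum has standard deviation $O(a^2/\sqrt n)$. ∎

**Lemma 3.** *Let the null hypothesis hold with bounded $f$. For the simple and independence statistics, $f$ may also be a bounded sequence converging in $L^1$.*

*(a) Suppose $b_n\in\mathcal B_n$ is deterministic, $v(b_n)\to\infty$ and $v(b_n)=o(n)$. If $\mathrm{dist}(\hat b,b_n)\xrightarrow{p}0$, then $\xi_n(\hat b)\xrightarrow{d}\mathcal N(0,1)$.*

*(b) Uniformly on $\mathcal B_n'$, $\xi_n(b)=Q_n(A_b)/\sigma(b)+o_{\mathbb P}(1)=O_{\mathbb P}(\sqrt{\log\log n})$. Also $|\nabla\log\sigma|\le C$ there.*

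*(c) If $v(\hat b)\to\infty$ and $v(\hat b)/n\to0$ in probability, the bootstrap critical value, on the scale of $\xi_n$, converges in probability to the standard normal $(1-\alpha)$-quantile.*

*Proof.* *Variance.* A bounded set of probability at least $1/2$ can be divided into $O(v)$ cells of diameters at most $h$ and $g$ in the two factors. By Cauchy–Schwarz, $Y_1$ and $Y_2$ share a cell with probability at least $c/v$. In that case $K_b^2(Y_1,Y_2)\ge cv$. Centring changes the mean square by $O(1)$, so $\sigma^2\asymp v$ for large $v$.

For $T_n$, apply this argument to each factor. On compact bandwidth ranges, each factor is continuous and positive, since $k_h$ is injective. In both cases, regularity gives $|\nabla\sigma^2|\le Cv$.

*Simple hypothesis.* Expanding the square gives $nR_n=V+Q_n(K_b^2)+O(1)$.

*Independence.* Let $\phi_i=k_h(\cdot,X_i)-k_hf_X$ and $\phi_i'=k_g(\cdot,Z_i)-k_gf_Z$. Let $S$, $S_1$ and $S_2$ be $n^{-1/2}$ times the sums of $\phi_i\otimes\phi_i'$, $\phi_i$ and $\phi_i'$, respectively. Then
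$$nT_n=\|S-n^{-1/2}S_1\otimes S_2\|^2,\qquad \|S\|^2=Q_n(A_b)+\frac1n\sum_i\|\phi_i\|^2\|\phi_i'\|^2 .$$
The last average has mean $\mu(b)$, and its summands and their derivatives are $O(v)$. By (15), the suprema of $\|S\|^2$ and $\|S_1\otimes S_2\|^2$ over a box have mean $O(v)$. Hence $\mathbb E\sup|nT_n-\mu-Q_n(A_b)|\le Cv/\sqrt n$ on each box.

*Composite hypothesis.* Estimating $\theta$ adds to $nR_n$ the quantity
$$2\big\langle\sqrt n(\hat f_b-K_bf),\,K_b\sqrt n(f-f_{\hat\theta})\big\rangle+O_{\mathbb P}(1).$$
By A3, $\sqrt n(f_{\hat\theta}-f)$ is a combination of finitely many fixed functions $\dot f\in L^2$ with tight coefficients, plus $o_{\mathbb P}(1)$ in $L^2$. Each $\dot f$ contributes $n^{-1/2}L_n(K_b^2\dot f)$, whose supremum over a box has bounded mean by (15). The remainder contributes $o_{\mathbb P}(\sqrt v)$. Indeed, $n\|\hat f_b-K_bf\|^2=O_{\mathbb P}(v)$ uniformly on a box, and also on $\mathcal B_n'$.

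*Conclusion.* Part (a) follows from Lemma 2 with $A=\bar A_{b_n}/\sigma(b_n)$ and the gradient bound of Lemma 1. For (b), sum the remainder bounds over the $O(\ell^2)$ boxes. Then use the $L^p$ bound of Lemma 1, noting that $(\ell^2)^{1/p}=e^2$.

For (c), the proof of (a) also applies under $f_{\theta_n}$ whenever $\theta_n=\theta_0+O(n^{-1/2})$. Replacing $f$ by $f_{\theta_n}$ changes $\sigma^2$ by $O(v\|f_{\theta_n}-f\|+1)=o(v)$. So the standardized quantile converges along every such deterministic sequence $(\theta_n,b_n)$. It therefore converges in probability at $(\hat\theta,\hat b)$. ∎

### B.2 Cross-validation criteria

**Lemma 4.** *Relation (1) holds with $\mathbb E\sup|r_n|\le C(1+v/\sqrt n)$ on each box, and (2) holds whp.*

*Proof.* Expanding the criterion gives
$$n\mathrm{CV}_w=\frac1n\sum_i(K_bwK_b)(Y_i,Y_i)-\frac1n\sum_{i\ne j}N_b(Y_i,Y_j)-\frac{\sum_{i\ne j}(wK_b+K_bw)(Y_i,Y_j)}{n(n-1)}.$$
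By (15), the supremum over a box of the centred first term has mean $O(v/\sqrt n)$. That of the last term has mean $O(1)$.

Apply Hoeffding's decomposition to the middle term, using $N_bf=wf-\psi_b$ and $\int f\psi_b=B(b)$. This gives (1), with the bounded term $-2L_n(\psi_b)/n$ included in $r_n$. Markov's inequality over the boxes gives the first bound in (2). The second follows from Lemma 1(b), since $\|\psi_b\|^2\le CB(b)$ and $v\le CM(b)$. ∎

The first-order link between likelihood and weighted least squares cross-validation is classical (Marron, 1985). The following version is accurate below the scale of the noise.

**Lemma 5.** *On the torus, let the densities $f$ be bounded away from zero and bounded in $C^{3/2}$. Suppose they converge uniformly to a density that depends on both angles. Let $w=1/f$, and suppose $\min M\le n^{0.35}$. Then whp $n\mathrm{CV}_w(\hat b_{\rm L})\le\min_{\mathcal B_n}n\mathrm{CV}_w+n^{1/8}$.*

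*Proof.* Fixed nonzero Fourier coefficients of the limit give $B\ge c(h^4+g^4)$. Hence $M\ge cn^{1/3}$. Put
$$\beta=K_bf-f,\qquad\vartheta=\max(h,g)^{3/2}\le C(M/n)^{3/8},\qquad E_i=\hat f_b^{-i}(Y_i)-K_bf(Y_i).$$
By the symmetry of the kernel, $\beta$ and its derivatives in $b$ are $O(\vartheta)$. Bernstein's inequality on a polynomial net gives, whp, $\max_i|E_i|\le C\sqrt{v\ell/n}$ for all $v\le n^{9/10}$.

The normalized log-likelihood is therefore uniformly $\int f\log K_bf+o_{\mathbb P}(1)$. Since $\int f\log(f/K_bf)\ge cB$, it follows that $\hat b_{\rm L}\xrightarrow{p}0$.

Let $\delta_i=\{\beta(Y_i)+E_i\}w(Y_i)$. For small $h$ and $g$, up to terms free of $b$,
$$-2\sum_i\log\hat f_b^{-i}(Y_i)=-2\sum_i\delta_i+\{1+O(\max_i|\delta_i|)\}\sum_i\delta_i^2,$$
$$n\mathrm{CV}_w=-2\sum_i\delta_i+n\int(\hat f_b-f)^2w .$$
By Lemma 1, whp $n\int(\hat f_b-f)^2w\le CM$ uniformly. The difference $\sum_i\delta_i^2-n\int(\hat f_b-f)^2w$ has three parts.

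1. The bias part is $L_n(\beta^2w^2)$. By Lemma 1(b), it is $O\{\ell^2(\vartheta\sqrt M+1)\}$.

2. The cross part is a bounded multiple of $Q_n$, applied to the symmetrization of $(\beta w^2)(y)K_b(y,y')$. Its supremum over a box has mean $O(\vartheta\sqrt v)$.

3. Let $\tilde K(y,y')=K_b(y,y')-K_bf(y)$ and $F(y;y',y'')=w(y)^2\tilde K(y,y')\tilde K(y,y'')$. Let $F_0$ be the mean of $F$ in its first argument. The last part is
$$\frac1{(n-1)^2}\sum_i\sum_{j,l\ne i}F(Y_i;Y_j,Y_l)-\frac1n\sum_{j,l}F_0(Y_j,Y_l).$$
For $j\ne l$, the kernel $F-F_0$ is completely degenerate with mean square $O(v^2)$. It contributes $O(v/\sqrt n)$ in $L^2$, and the remaining $F_0$ terms cancel up to $O(\sqrt v/n)$. For $j=l$, the means of the two sums differ by $O(v/n)$, and their standard deviations are $O(v/\sqrt n+v^{3/2}/n)$. The same bounds hold for derivatives in $b$. By (15), the supremum over a box has mean $O(v/\sqrt n)$.

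Thus whp the two criteria differ, up to a constant, by at most
$$CM\{\vartheta+\sqrt{v\ell/n}\}+C\ell^3 .$$
This is $o(M)$ as $b\to0$. Together with (2), it shows that $\hat b_{\rm L}$ and the minimizer of $\mathrm{CV}_w$ both have $M\le2n^{0.35}$. At such points the displayed error is $O(n^{0.11})$. ∎

**Lemma 6.** *Let $\phi$ be smooth and supported in a fixed compact interval of the line or proper arc of the circle. Uniformly in $g\le1$,*
$$\|k_g(\phi e^{\mathrm i\omega\cdot})-e^{-\omega^2g^2/2}\phi e^{\mathrm i\omega\cdot}\|=O(\omega^{-1/2}).$$

*Proof.* On the line, the multiplier of $k_g$ at frequency $x$ is $e^{-g^2x^2/2}$. On the circle it differs from this by at most $C\min\{g^2,(g|x|)^{-1}\}\le C|x|^{-2/3}$. The first bound comes from the $L^1$ distance to the wrapped normal kernel, and the second from integration by parts.

The Fourier transform of $\phi e^{\mathrm i\omega\cdot}$ has norm $O(1/\omega)$ outside $|x-\omega|\le\sqrt\omega$. Inside that range, $|e^{-g^2x^2/2}-e^{-g^2\omega^2/2}|\le C\omega^{-1/2}$. ∎
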